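# Exact Teaching with Short Examples: Three Active Variables Suffice up to Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kundu and Roth observed that a monotone linear threshold function can be taught exactly when all of its minimal true and maximal false instances are accessible. We show that this condition is very far from necessary. Suppose the teacher may only use examples with at most $k$ active variables or, dually, at most $k$ inactive ones. For $k=2$, every exactly teachable function is constant on the inaccessible examples. For $k=3$, **every** monotone linear threshold function is a restriction of an exactly teachable one on more variables. We determine the number of variables asymptotically. For functions of $N$ variables and $3\le k\le N^\alpha$, with $\alpha<1$ fixed,
$$n=(1+o(1))\frac{N^2}{2(k-2)\log_2(N/k)}$$
variables always suffice, with a teaching set of $O(n)$ examples, and almost all functions need this many. For majority and fixed $k\ge3$, the optimal number is $N+\Theta(\log N)$.

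## 1 Introduction

In the Exact Teaching model of Kundu and Roth [1], the teacher may only use examples accepted by an access function, yet the learner must identify the target on the whole cube. For a monotone linear threshold function, [1, Section 2.3] gives one sufficient condition: the entire boundary between positive and negative examples is accessible. The same paper teaches document classifiers with the help of single sentences, which have few active features. Taken together, these suggest two questions:

- Can short examples determine a threshold function whose boundary contains many long examples?
- How complicated can such a function be, in terms of the length of the examples and the number of variables?

The answer to the first question changes between lengths two and three. With two active variables per example, a teachable function is constant on all longer examples. With three, there are teachable functions of $n$ variables that have $2^n/n^{O(1)}$ minimal true instances of length about $n/2$.

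For the second question, we prove that every monotone linear threshold function can be obtained from a teachable one by fixing some variables. We find the number of variables required, including the leading constant.

Section 2 states these results, and Sections 3 and 4 give the construction and the matching lower bound. Section 5 discusses earlier work. All proofs are in the Supplementary Material that follows the references.

### 1.1 Preliminaries

We identify an example with its set $X$ of active variables and write $w(X)=\sum_{v\in X}w_v$. The linear threshold function (LTF) given by $(w,\theta)$ labels $X$ positive when its *margin* $w(X)-\theta$ is nonnegative. It is monotone (an MLTF) if it has a representation with $w\ge0$. Logarithms are to base 2.

**Definition 1.** A *teaching set* for $h$ within a class is a set of labeled examples with which $h$, and no other member of the class, is consistent.

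**Definition 2.** Given $k$, an example is *short* if it has at most $k$ active variables. An MLTF is *$k$-teachable* if it has a teaching set of short examples within the class of MLTFs.

**Definition 3.** A function $g$ is a *restriction* of $h$ if it is obtained by fixing some variables of $h$ to constants. We write $n_k(g)$ for the least number of variables of a $k$-teachable function that has $g$ as a restriction, and $n_k(g)=\infty$ if there is none.

The access functions of [1] are monotone, and Definition 2 is the mirror image of a special case. Let $h^d(X)=1-h(\overline X)$. This involution preserves LTFs and MLTFs, sends restrictions to restrictions, and complements the examples of a teaching set. So $h$ is $k$-teachable exactly when $h^d$ can be taught exactly under the MLTF access function $x_1+\dots+x_n\ge n-k$. Every result below transfers to that access function.

## 2 Which threshold functions can be taught exactly with short examples?

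The condition of [1] covers only functions whose minimal true and maximal false instances are all short. Not even the conjunction of $k+1$ variables is a restriction of such a function.

### 2.1 Exact Teaching when examples have at most two active variables

Here a limitation of this kind is real.

**Theorem 2.1.** *A 2-teachable function is positive on every example with at least three active variables. In particular, $n_2(x_1\wedge x_2\wedge x_3\wedge x_4)=\infty$.*

### 2.2 Exact Teaching when examples have at most $k\ge3$ active variables

One more active variable removes the limitation.

**Theorem 2.2.** *For every MLTF $g$, the number $n_3(g)$ is finite. Moreover, fix $\alpha<1$, let $N\to\infty$ with $3\le k\le N^\alpha$, and put*
$$n^*=\frac{N^2}{2(k-2)\log(N/k)}.$$

*(a) Every MLTF on $N$ variables is a restriction of an MLTF $h$ on $n\le(1+o(1))n^*$ variables that has a teaching set of $O(n)$ short examples within the class of all LTFs.*

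*(b) For every fixed $\delta\in(0,1)$, the fraction of MLTFs $g$ on $N$ variables with $n_k(g)\le(1-\delta)n^*$ is at most $2^{-(\delta-o(1))N^2}$.*

Part (a) does not need the learner to know that the target is monotone. Its number of examples is optimal up to a constant factor, since every teaching set within the LTFs has at least $n+1$ examples [3]. Part (b) holds even when the learner knows that the target is monotone and sees every short example.

For majority, very few additional variables are needed.

**Theorem 2.3.** *For fixed $k\ge3$ and odd $N\to\infty$, we have $n_k(\mathrm{Maj}_N)=N+\Theta(\log N)$. For infinitely many $n$, some MLTF on $n$ variables has both of the following:*

- *a teaching set of $O(n)$ examples, each with at most three active variables;*
- *$2^n/n^{O(1)}$ minimal true instances, each with $n/2-O(\log n)$ active variables.*

## 3 Constructing a teachable MLTF with a given restriction

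Put $\tau=\theta/k$ and $u_v=w_v-\tau$. The margin of $X$ is then
$$u(X)+(|X|-k)\tau. \tag{1}$$
An example of size exactly $k$ is therefore a homogeneous linear inequality in $u$. Section 3.1 uses such examples to force $u$ close to a multiple of a prescribed integer vector.

Closeness alone does not give exact teaching. The consistent weight vectors contain an open set, so a long example with margin near zero may remain undecided. Section 3.2 keeps the margins of all long examples away from zero.

### 3.1 Teaching a system of linear equations

**Definition 4.** A *program* consists of a finite set of *registers*, an integer *value* $\nu_a$ for each register $a$, and a list of *equations*. Some registers are *marked*. An equation is a set $E$ of registers with $\nu(E)=0$, and it stands for the condition $u(E)=0$. There are three kinds.

- A *pair* consists of any two registers.
- A *triple* $\{a,b,c\}$ consists of three unmarked registers. It comes with a *twin* of $c$: a marked register $c'$ such that $\{c,p\}$ and $\{c',p\}$ are listed pairs for some $p$.
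- A *long equation* is a nonempty set of unmarked registers. Each register $a$ that occurs in a long equation has its own marked *partner* $\bar a$, and $\{a,\bar a\}$ is a listed pair.

We require that:

1. the real solutions of all the equations are exactly the multiples of $\nu$;
2. the sum of all long equations is a linear consequence of the pairs and triples;
3. there are unmarked registers $e^+$ and $e^-$ with values $1$ and $-1$.

The *size* $m$ is the number of registers plus the number of equations. The *width* $d\ge3$ is an upper bound on the number of terms in an equation. The *length* $\ell$ is the total number of terms in the long equations.

Programs can do arithmetic. Given unmarked registers $a,b$, possibly equal, we *compute* $\pm\nu_a\pm\nu_b$ by making fresh copies of the required signs with pairs, and then adding one triple and a twin. This costs size $O(1)$, and every new value is $\pm\nu_a$, $\pm\nu_b$ or $\pm$ the result. Two pairs equate two registers of equal value. By doubling and adding, multiplying $a$ by an integer $q\neq0$ costs $O(\log(2|q|))$. It uses only multiples of $\nu_a$ of absolute value at most $|q\nu_a|$.

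Below, $\langle a,b,c\rangle$ denotes the example $\{a,b,c,o_1,\dots,o_{k-3}\}$.

---

**Algorithm 1** Compute examples of size $k$ that enforce a program to accuracy $\varepsilon\in(0,1]$

1. Make every register a variable. Add variables $o_1,\dots,o_k,o^+,o^-$ of value 0, and let $Y=\{o_1,\dots,o_k\}$.
   - Present $Y$ and $(Y\setminus\{o_1,o_2\})\cup\{o^+,o^-\}$ as positive.
   - For each $i$, present $(Y\setminus\{o_i\})\cup\{o^+\}$ as positive and $(Y\setminus\{o_i\})\cup\{o^-\}$ as negative.
2. For each pair $\{a,b\}$, present $\langle a,b,o^+\rangle$ as positive and $\langle a,b,o^-\rangle$ as negative.
3. For each triple $\{a,b,c\}$ with twin $c'$, present $\langle a,b,c\rangle$ as positive and $\langle a,b,c'\rangle$ as negative.
4. Split each long equation into nonempty blocks $E_1,\dots,E_L$ of size $k-2$, the last possibly smaller.
   - Put $c_0=o_{k-1}$ and $c_L=o_k$. For $0<j<L$, add a *chain variable* $c_j$ of value $(-1)^j\nu(E_1\cup\dots\cup E_j)$.
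   - For odd $j$, present $X_j=\{c_{j-1},c_j\}\cup E_j$ as positive.
   - For even $j$, present $X_j=\{c_{j-1},c_j\}\cup\{\bar a:a\in E_j\}$ as negative.
   - Here $X_L$ is padded to size $k$ with some of $o_1,\dots,o_{k-3}$.
5. Let $J=\lceil\kappa(m\log d+\log(k/\varepsilon))\rceil$, where $\kappa$ is a large absolute constant. For $1\le i\le J$, add *amplifier variables* $a_i,a_i',b_i,b_i'$ of value 0.
   - Present $\langle a_1,o^-,o_k\rangle$ as positive and $\langle b_1,o^+,o_k\rangle$ as negative.
   - For $i>1$, present $\langle a_i,b_{i-1},b'_{i-1}\rangle$ as positive and $\langle b_i,a_{i-1},a'_{i-1}\rangle$ as negative.
   - Repeat these examples with the first entry primed.
   - For each amplifier variable $v$, present $\langle v,e^+,o_k\rangle$ as positive and $\langle v,e^-,o_k\rangle$ as negative.

---

Step 4 enforces a long equation in one direction only, and requirement 2 supplies the other direction. This is why $k-2$ terms cost only one variable.

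We say that $u$ *obeys* the output if $u(X)\ge0$ on its positive examples and $u(X)<0$ on its negative examples.

**Lemma 3.1.** *(a) For some $\gamma\in(0,1)$, the output of Algorithm 1 is obeyed by a vector that equals $\nu$ on the unmarked registers and on $Y$, equals $\nu-\gamma$ on the marked registers, and equals $\pm2\gamma$ on $o^\pm$.*

*(b) If $u$ obeys the output, then $u_{e^+}>0$. After scaling to $u_{e^+}=1$, we have $|u_v-\nu_v|\le2$ for amplifier variables and $|u_v-\nu_v|\le\varepsilon$ for all other variables.*

### 3.2 Deciding all long examples

**Definition 5.** A program *describes* an MLTF $g$ on $N$ variables if it has unmarked registers with values $W_1,\dots,W_N\ge0$ and $-T$, where $W\cdot x>T$ when $g(x)=1$ and $W\cdot x<T$ when $g(x)=0$. Equal weights may share a register.

The idea is to make almost all values multiples of a large number $D$, while $\tau$ has a small positive residue $C$ modulo $D$. By (1), an example of size greater than $k$ then has a margin with nonzero residue. However, teaching $\tau$ needs some values that are not multiples of $D$, and these must never cancel that residue. Steps 2 and 3 below are designed for this purpose.

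The parameters are as follows.

- $K=2k$ and $t=2K+2$.
- $q$ is the least power of two greater than $4K$, $C=6q$, and $H=C(N+K+1)$.
- $B$ is the least power of two greater than $2H+3K$, and $D=B^t$.
- $M$ is the least power of two that is at least $BDd^{m+1}$, and $\beta=M+1$.

---

**Algorithm 2** Compute short examples from a program of size $m$ and width $d$ that describes $g$

1. Multiply all values by $D$.
2. Add a register of value $B-1$ and double it until it reaches $(B-1)D$. Multiply the register of value $D$ by $B-1$, and equate the two results. Compute
$$B^i-1=(B^{i-1}-1)+B^{i-1}(B-1)\qquad(2\le i\le t).$$
   Compute $1=D-(D-1)$ and $-1$, which are the new $e^+$ and $e^-$. Compute $M$ from $D$, and then $\beta=M+1$.
3. For $p=1,2,4,\dots,2q$, add an unmarked register $r_p$ of value $-p\beta$. Pair $r_1$ with the register of value $\beta$.
   - For each $p\le q$, add three registers of value $p\beta$, exactly one of them marked, and pair each with $r_p$. List the triple formed by $r_{2p}$ and the two unmarked ones, with the marked one as twin.
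   - Add a marked register $r_q'$ of value $-q\beta$, paired with a register of value $q\beta$.
4. Compute $-CM/2$ from $M$. For each distinct weight $W$, compute $DW-CM/2$, and add a register $y_W$ of value $CM-DW$. List the triple formed by these three registers, giving the twin to $-CM/2$.
5. Run Algorithm 1 on the resulting program with $\varepsilon=1/(4k(N+k))$.
6. Add variables $z_1,z_2,z_3$ of value $3q\beta$.
   - For each $i$, present $\langle z_i,r_{2q},r_q\rangle$ as positive and $\langle z_i,r_{2q},r'_q\rangle$ as negative.
   - Present $\{z_1,z_2,o_1,\dots,o_{k-3}\}$ as positive and $\{z_1,z_3,o_1,\dots,o_{k-3}\}$ as negative.
7. For $1\le j\le N$, add a variable $x_j$ of value $DW_j-CM$. Present $\langle x_j,y_{W_j},o^+\rangle$ as positive and $\langle x_j,y_{W_j},o^-\rangle$ as negative.

---

Let $S$ be the output and $n$ the total number of variables. We call every variable other than $x_1,\dots,x_N$ *auxiliary*. The next lemma controls the residues created in Step 2.

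**Lemma 3.2.** *Let $\sigma$ be a sum of at most $K$ numbers, each of the form $\pm2^j(B-1)$ with $j\ge0$, or $\pm(B^i-1)$ with $1\le i\le t$. Then $\sigma\not\equiv c\pmod D$ for every integer $c$ with $K<|c|\le H$.*

**Lemma 3.3.** *Some LTF is consistent with $S$. All such LTFs are monotone, have $g$ as a restriction, and agree with each other on every example with more than $k$ active variables.*

**Theorem 3.4.** *Let $k\ge3$, and suppose that a program of size $m$, width $d$ and length $\ell$ describes $g$. The output of Algorithm 2 extends to a teaching set of $O(n)$ short examples, within the class of all LTFs, for an MLTF that has $g$ as a restriction. The number of variables satisfies*
$$n\le N+\frac{\ell}{k-2}+O\big((m+k\log(kN))\log^2d\big).$$
*The implied constants are absolute.*

## 4 The number of variables needed for an arbitrary MLTF

Computing each weight from its binary expansion would use too many variables. We describe the weights implicitly instead, as the solution of a square system with coefficients in $\{0,1\}$. Partial sums are shared between its rows by the method of Nechiporuk [10].

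**Lemma 4.1.** *Under the assumptions of Theorem 2.2, every MLTF on $N$ variables is described by a program with*
$$d=O(N),\qquad m=O\!\left(\frac{N^2}{k\log^4N}\right),\qquad \ell\le(1+o(1))\frac{N^2}{2\log(N/k)}.$$

A counting argument gives the same constant from below.

**Lemma 4.2.** *Let $3\le k\le N\le n$. The number of functions on $N$ variables that are restrictions of a $k$-teachable function on $n$ variables is at most*
$$n^N\,2^{\,n((k-2)\log(n/k)+O(k))}.$$

Theorem 2.2 follows from these two lemmas and Theorem 3.4.

## 5 Related Work

The closest work is [1], which defines access functions and Exact Teaching as a constrained form of the model in [2]. Its condition for MLTFs asks for the whole boundary to be accessible. In the function of Theorem 2.3, all but an exponentially small fraction of the boundary is inaccessible.

In [3], the authors bound the size of teaching sets for LTFs when every example is available. In [4], the authors exhibit non-nested functions for which $n+1$ examples suffice although the boundary is larger. Operations that produce further functions with $n+1$ teaching examples are studied in [5, 6]. The average size of a minimum teaching set is linear in $n$ [6, 7]. So it was already known that a teaching set can omit boundary points. Those results control how many examples are used, whereas ours also control where the examples lie. The last step of Theorem 3.4 is the averaging argument of [7], which rests on the density bound of [8].

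In [9], the authors bound the integer weights of halfspaces on the set of short examples. There a hypothesis needs to be correct only on short examples, as in the Domain Exact Teaching of [1]. We ask that the short examples determine all other labels.

Several of our techniques have earlier sources. The sharing of partial sums in Lemma 4.1, including the saving of a factor of two, is due to Nechiporuk [10] and was extended by Pippenger [11]. Encoding arithmetic by three-term relations, and replacing equations by nearby inequalities, is familiar from Mnëv's universality theorem [12]. Forcing exponential growth by a chain of inequalities is a standard way to prove lower bounds on weights. The additional difficulty here is that the teacher chooses only polynomially many signs when $k$ is fixed, yet all $2^n$ signs must be determined.

## 6 Conclusion

Examples with three active variables are enough to teach exactly a family of MLTFs that contains every MLTF as a restriction, and examples with two are not. For $3\le k\le N^\alpha$ with $\alpha<1$ fixed, our construction uses an asymptotically optimal number of variables. We have not determined this number for $k=N^{1-o(1)}$. We also do not know whether the same number of variables can be achieved with exactly $n+1$ short examples.

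## Supplementary Material

### A Proofs for Section 3

Every minor of the equation matrix of a program is an integer of absolute value at most $d^m$. Cramer's rule then gives two facts.

**(F1)** A vector $b$ in the span of some of the equations is a combination of them whose coefficients have total absolute value at most $m^2d^m\|b\|_\infty$.

**(F2)** Every value satisfies $|\nu_a|\le d^m$. Indeed, $\nu$ is the unique solution with $\nu_{e^+}=1$, so each value is a ratio of two minors up to sign.

**Proof of Lemma 3.1.** (a) Take $\gamma=3^{-J-1}$. Give each chain variable its value, give $a_i,a_i'$ the number $3^i\gamma$, and give $b_i,b_i'$ the number $-3^i\gamma$.

Every example of Steps 1–4 has $\nu(X)=0$. A positive one either has sum 0, or contains $o^+$, does not contain $o^-$, and has at most two marked registers. A negative one contains $o^-$ or a marked register, and does not contain $o^+$. So these examples are obeyed. The examples of Step 5 are obeyed because $3>2$ and $3^J\gamma<1$.

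(b) *The variables of Step 1.* Put $\eta=u_{o^+}-u_{o^-}$ and $s=u(Y)\ge0$. For every $i$,
$$u_{o^-}<u_{o_i}-s\le u_{o^+}.$$
Hence $\eta>0$, and the $u_{o_i}$ lie in an interval of length $\eta$. The example that contains both $o^+$ and $o^-$ gives
$$0\le (u_{o^+}-u_{o_1})+(u_{o^-}-u_{o_2})+s<(\eta-s)-s+s.$$
So $0\le s<\eta$. It follows that $|u_{o_i}|\le2\eta$ and $|u_{o^\pm}|\le4\eta$.

Call a quantity *small* if its absolute value is at most $(kd^m)^{O(1)}\eta$, where the implied constant is absolute and does not depend on $\kappa$.

*Pairs and triples.* By Step 2, $|u_a+u_b|\le2k\eta$ for each pair. Thus $|u_c-u_{c'}|\le4k\eta$ for each twin. Step 3 then gives $|u_a+u_b+u_c|\le6k\eta$ for each triple.

*Long equations.* Each *slack* $(-1)^{j-1}u(X_j)$ is nonnegative. When we add the slacks of one long equation $E$, its chain variables cancel. Each $u_a+u_{\bar a}$ is small, so the total differs from $u(E)$ by a small quantity.

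By requirement 2 and (F1), the sum of $u(E)$ over all long equations is small. So the sum of all slacks is small. Since the slacks are nonnegative, each of them is small, and so is each $u(E)$.

*Registers and chain variables.* Put $\lambda=u_{e^+}$. By requirement 1, the linear form $u_a-\nu_au_{e^+}$ lies in the span of the equations. By (F1) and (F2), $u_a-\lambda\nu_a$ is small for every register $a$.

Next, $\nu(X_j)=0$ and $u(X_j)$ is small. So $|u_{c_j}-\lambda\nu_{c_j}|$ exceeds $|u_{c_{j-1}}-\lambda\nu_{c_{j-1}}|$ by at most a small quantity. A chain has at most $d$ steps, so these errors are all small.

*The amplifier.* The first examples of Step 5 give $u_{a_1}-u_{b_1}>\eta$ and
$$u_{a_i}-u_{b_i}>(u_{a_{i-1}}-u_{b_{i-1}})+(u_{a'_{i-1}}-u_{b'_{i-1}}).$$
The same inequalities hold with the left sides primed. Hence $u_{a_J}-u_{b_J}>2^{J-1}\eta$.

The last examples of Step 5 show that $|u_v|$ is at most $\lambda$ plus a small quantity for every amplifier variable $v$. Let $\Lambda=(kd^m)^{O(1)}$ be such that $\Lambda\eta$ bounds all the small quantities above. Then
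$$2^{J-1}\eta<2\lambda+2\Lambda\eta .$$
For large $\kappa$ we have $2^{J-2}\ge\Lambda(1+1/\varepsilon)$, so $\lambda>\Lambda\eta/\varepsilon>0$. Dividing by $\lambda$ proves (b). ∎

**Proof of Lemma 3.2.** Suppose $c-\sigma\equiv0\pmod D$, and multiply by $U=1+B+\dots+B^{t-1}$. Since $U(B-1)\equiv-1$, the number $2^j(B-1)$ becomes $-2^j$, and $B^i-1$ becomes $-(1+B+\dots+B^{i-1})$. We obtain
$$\sum_{l=0}^{t-1}\delta_lB^l+\sum\pm2^j\equiv0\pmod D,$$
where the second sum has at most $K$ terms and $|\delta_l-c|\le K$. In particular, $1\le|\delta_l|\le H+K$.

The $K+1$ intervals $[B^{i-1},B^{i+1})$ with $i=1,3,\dots,t-1$ are disjoint. Choose one that contains none of the powers $2^j$ in the second sum, and reduce modulo $B^{i+1}$. As $B$ is a power of two, what remains is $\delta_iB^i+R\equiv0$, where
$$|R|\le2(H+K)B^{i-1}+KB^{i-1}<B^i.$$
But then $0<|\delta_iB^i+R|<(H+K+1)B^i\le B^{i+1}$, a contradiction. ∎

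**Proof of Lemma 3.3.** Steps 1–4 of Algorithm 2 produce a program. The register of value $B-1$ is determined by the equality imposed in Step 2, and every other new register is determined by earlier ones. No long equation is added.

*Sizes and residues of the values.* By (F2), the original registers and the chain variables have values of absolute value at most $Dd^{m+1}\le M$. The values in Step 2 have absolute value at most $\beta$. Those in Step 3 are at least $-C\beta/3$, and those in Step 4 are at least $-CM/2$. Hence
$$\nu_v\ge-C\beta/2\quad\text{for every auxiliary }v. \tag{2}$$

Modulo $D$ we have $M\equiv0$ and $\beta\equiv1\equiv-(B^t-1)$. The variables therefore split into three classes.

- Class I consists of the registers of Step 3 and $z_1,z_2,z_3$. Their values have the form $p\beta\equiv p$ with $p\le3q$. The negative coefficients $p$, over the whole class, add up to
$$-(1+2+4+\dots+2q)-q=-(5q-1).$$
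- Class II consists of the registers of Step 2 whose values are not multiples of $D$. Each such value is congruent to a number of one of the forms in Lemma 3.2.
- Class III consists of all other variables, including the $x_j$. Their values are multiples of $D$.

*Existence.* Take the vector $u$ of Lemma 3.1(a) and extend it by
$$u_{x_j}=\nu_{x_j},\qquad u_{z_1}=u_{z_3}=3q\beta,\qquad u_{z_2}=3q\beta+\gamma/2.$$
Put $\tau=C\beta+\gamma/2$, $w_v=u_v+\tau$ and $\theta=k\tau$. By (1), the examples of size $k$ in Step 6 have margin $0$ or $\gamma/2$ if positive, and $-\gamma$ or $-\gamma/2$ if negative. The two examples of size $k-1$ have margins $0$ and $-\gamma/2$. The examples of Step 7 have margins $\pm2\gamma$. So $(w,\theta)$ is consistent with $S$.

*Approximate weights.* Now let $(w,\theta)$ be any pair consistent with $S$, with weights of any sign. Its vector $u$ obeys the output of Algorithm 1. By Lemma 3.1(b), we may scale so that $u_{e^+}=1$.

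The examples of size $k$ in Steps 6 and 7 put each $u_{z_i}$ and each $u_{x_j}$ within $(k-1)\varepsilon$ of its value. The two examples of size $k-1$ then give $|\tau-C\beta|\le3k\varepsilon$. Consequently,
$$|w_{x_j}-(DW_j+C)|\le4k\varepsilon,\qquad |\theta-kC\beta|\le3k^2\varepsilon,$$
and $|w_v-(\nu_v+C\beta)|\le3$ for auxiliary $v$. By (2), all weights are positive, so the function is monotone.

Define
$$\mu(X)=\nu(X)+(|X|-k)C\beta ,$$
which does not depend on $(w,\theta)$. Since $4kN\varepsilon+3k^2\varepsilon\le1$, an example $X$ with $a$ auxiliary variables satisfies
$$|w(X)-\theta-\mu(X)|\le3a+1. \tag{3}$$

*Long examples.* Let $|X|>k$. If $a>K$, then by (2) the margin is at least
$$(2k+1)(C\beta/2-3)-kC\beta-1=C\beta/2-6k-4>0,$$
so $X$ is positive.

Suppose instead that $a\le K$. Then $\mu(X)\equiv\sigma+\rho\pmod D$, where $\sigma$ comes from class II and is as in Lemma 3.2. The term $\rho$ is $(|X|-k)C$ plus the sum of the coefficients $p$ of the class I members of $X$. Since $1\le|X|-k\le N+k$,
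$$q+1=C-(5q-1)\le\rho\le(N+k)C+3qK=C(N+K).$$
If $|\mu(X)|\le3K+1$, then $c=\mu(X)-\rho$ satisfies $\sigma\equiv c$ and $K<q-3K\le|c|\le H$. This contradicts Lemma 3.2. Hence $|\mu(X)|>3K+1$, and by (3) the sign of $\mu(X)$ determines the label of $X$.

*The restriction.* Set to 1 the variables $o_1,\dots,o_{k-1}$ and the register that originally had value $-T$. Set all other auxiliary variables to 0. For an assignment $x$ to the remaining variables,
$$\mu=D(W\cdot x-T)+C\sum_jx_j .$$
Here $W\cdot x-T$ is a nonzero integer and $D>CN+3k+1$. By (3), the label is $g(x)$. ∎

**Proof of Theorem 3.4.** We first count. We have $\log D=O(k\log(kN))$ and $\log M=O(\log D+m\log d)$. So the program passed to Algorithm 1 has size
$$m'=O(m\log d+k\log(kN)),$$
and $m'\le J=O(m'\log d)$. There are at most $\ell/(k-2)$ chain variables, and $O(J)$ other auxiliary variables. This gives the bound on $n$. The number of examples is the number of chain variables plus $O(N+J)$, so $|S|=O(n)$.

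Let $\mathcal V$ be the class of LTFs consistent with $S$. It is nonempty by Lemma 3.3. Join two members if they differ on exactly one example. By [8], the number of edges in this graph is at most $|\mathcal V|$ times the VC dimension of $\mathcal V$, and this dimension is at most $n+1$. So some $h\in\mathcal V$ has at most $2(n+1)$ neighbors. Add to $S$ the examples on which $h$ differs from its neighbors, labeled by $h$. They are short by Lemma 3.3.

Let $h'\in\mathcal V$ differ from $h$. Every LTF has an open set of representations with no zero margin. Choose such representations of $h$ and $h'$ so that no two margins vanish at the same point of the segment between them. By convexity, the whole segment is consistent with $S$.

The first sign change along the segment, say at $X$, produces a neighbor of $h$. So $X$ is one of the added examples. Its margin is affine along the segment, so $h'(X)\ne h(X)$. The enlarged set is therefore a teaching set for $h$. By Lemma 3.3, $h$ is monotone and has $g$ as a restriction. ∎

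### B Proofs for Section 4

**Proof of Lemma 4.1.** Consider the vectors $y=(W,-T)$ with $W\ge0$ whose margin is at least 1 on the positive examples of $g$ and at most $-1$ on its negative examples. They form a nonempty polyhedron that contains no line, so it has a vertex. The vertex solves $Ay=b$, where $A$ is a nonsingular $0/1$ matrix of order $N+1$ and $b$ has entries in $\{0,\pm1\}$.

Multiply the vertex by $\Delta=|\det A|\le(N+1)!$. This gives an integer vector $y$ with $Ay=\Delta b$, whose entries are as required in Definition 5. Put
$$G=\left\lfloor\frac{N}{k\log^5N}\right\rfloor,\qquad s=\left\lfloor\log\frac{G}{\log N}\right\rfloor .$$
Since $N/k\ge N^{1-\alpha}$, we have $s=(1-o(1))\log(N/k)$.

*Sums within strips.* Start with a register $e^+$, and compute $-1$, $0$ and $\pm\Delta$ at cost $O(N\log N)$. Add a register for each entry of $y$. Split the columns of $A$ into $\lceil(N+1)/s\rceil$ strips of at most $s$ columns. For each strip and each subset of it, compute the corresponding sum of entries of $y$ in a separate register. This costs $O(N2^s)$. Each row of $A$ now selects one register per strip, and the selected values add up to that entry of $Ay$.

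*Sharing between rows.* Split the rows into $\lceil(N+1)/G\rceil$ groups of at most $G$ rows. For each group and strip, match rows that select the same register until at most $2^s$ rows are unmatched.

For every two rows $i,j$ in a group, let $E_{ij}$ be the set of registers they select in the strips where they are matched to each other. Add a pair of unmarked registers $v_{ij},v'_{ij}$ with values $\nu(E_{ij})$ and $-\nu(E_{ij})$. List the following long equations:

- $E_{ij}\cup\{v'_{ij}\}$, for each such unordered pair of rows;
- for each row $i$, the set consisting of all $v_{ij}$, the registers selected by $i$ in its unmatched strips, and the register computed above with value $-\Delta b_i$.

Together with the pairs and triples, these force the registers of $y$ to satisfy $Au_y=\Delta b\,u_{e^+}$. Hence $u_y=u_{e^+}y$, and all other registers are then determined. So requirement 1 holds.

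The width is $O(N)$. Counting matched, unmatched and remaining terms gives
$$\ell\le\frac{N+1}{2}\left\lceil\frac{N+1}{s}\right\rceil+\left\lceil\frac{N+1}{G}\right\rceil\left\lceil\frac{N+1}{s}\right\rceil2^s+O(NG)=(1+o(1))\frac{N^2}{2s}.$$

*Requirement 2.* So far the size is $O(NG)$. Give each register in a long equation a marked partner. Multiply each such register by the number of long equations that contain it, add up the results, and equate the total to the register computed above with value 0. This uses only pairs and triples, and it makes the sum of the long equations a consequence of them. The final size is $O(NG\log N)$, as claimed. ∎

**Proof of Lemma 4.2.** In the space $\mathbb R^{n+1}$ of pairs $(w,\theta)$, take the hyperplanes $w(X)=\theta$ for $|X|\le k$ and the hyperplanes $w_i=w_j$. Their number $Q$ satisfies $n\le Q\le2(en/k)^k$. By the standard bound for hyperplanes through the origin [13], they form at most
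$$2\sum_{i\le n}\binom{Q-1}{i}\le2(eQ/n)^n$$
open cells.

Permuting the variables preserves the arrangement. So exactly a fraction $1/n!$ of the cells have $w_1>\dots>w_n$. The number of these cells is at most
$$2(e^2Q/n^2)^n\le2^{\,n((k-2)\log(n/k)+O(k))}.$$

Every MLTF has a representation with distinct positive weights and no zero margin. After the variables are sorted, it lies in one of these cells. Two $k$-teachable functions represented in the same cell agree on all short examples, so they are equal. Finally, a function on $n$ variables has at most $n^N2^n$ restrictions to an ordered list of $N$ variables. ∎

### C Proofs for Section 2

**Proof of Theorem 2.1.** Let $h$ be 2-teachable, with weights $w\ge0$. If $\theta\le0$, then $h$ is always positive. Otherwise scale so that $\theta=2$.

Replace each weight $w_v<2$ by $1+(w_v-1)/4$, and keep the other weights. The labels of the empty example and of singletons do not change. A pair that contains an unchanged weight stays positive, and the margin of every other pair is divided by 4. So the new MLTF agrees with $h$ on short examples and must equal $h$. All its weights are at least $3/4$, so every example with three or more active variables is positive.

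Every restriction of $h$ has the same property, and the conjunction of four variables does not. ∎

**Proof of Theorem 2.2.** Every MLTF has an integer representation with nonnegative weights and no zero margin. Computing these integers from $1$ gives a program that describes it. So $n_3(g)$ is finite by Theorem 3.4.

(a) Lemma 4.1 and Theorem 3.4 give
$$n\le N+(1+o(1))n^*+O\!\left(\frac{N^2}{k\log^2N}+k\log^3N\right)=(1+o(1))n^*,$$
where the last step uses $k\le N^\alpha$.

(b) Let $N\le n\le(1-\delta)n^*$. For large $N$ we have $n\le N^2/k$, so $\log(n/k)\le2\log(N/k)$. The logarithm of the bound in Lemma 4.2 is then at most
$$(1-\delta)N^2+O(kn^*)+O(N\log N)=(1-\delta+o(1))N^2.$$
Summing over $n$ does not change this estimate.

Zuev [14] proved that there are $2^{(1-o(1))N^2}$ LTFs on $N$ variables. Each is obtained from an MLTF by negating some variables, so there are also $2^{(1-o(1))N^2}$ MLTFs. Dividing gives (b). ∎

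**Proof of Theorem 2.3.** Write $N=2r+1$.

*Upper bound.* Majority has $W_j=2$ and $T=N$. It is described by a program with $m=O(\log N)$, $d=3$ and $\ell=0$. Theorem 3.4 gives a function $h$ on $n=N+O(\log N)$ variables with a teaching set of $O(n)$ short examples.

Take $k=3$, and let $F$ be the set of three auxiliary variables fixed to 1 in the restriction. For each set $U$ of $r+1$ majority variables, $U\cup F$ is positive, so it contains a minimal true instance. That instance contains all of $U$, since otherwise monotonicity would make majority positive on a smaller set. This gives $\binom N{r+1}=2^n/n^{O(1)}$ distinct minimal true instances, each of size between $r+1$ and $r+4$.

*Lower bound.* Let $h$ be any $k$-teachable function on $N+a$ variables that has majority as a restriction. Fix a representation with nonnegative weights, and let $w_1\ge\dots\ge w_N$ be the weights of the majority variables. Then
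$$w_{r+1}+\dots+w_{2r+1}>w_1+\dots+w_r .$$
Since $w_{r+i}\le w_{i+1}$ for $1\le i<r$, this gives $w_{2r}+w_{2r+1}>w_1$. Hence $w_1>0$ and $w_1+\dots+w_r\ge rw_1/2$.

Choose $\xi\in(0,w_1]$ so that every negative short example has margin at most $-\xi$. Keep $w_1,\dots,w_N$ fixed, and regard the other $a$ weights and the threshold as unknowns. Require these weights to be nonnegative, positive short examples to have margin at least 0, and negative short examples to have margin at most $-\xi$.

This polyhedron is nonempty. It contains no line, because the empty example constrains the threshold. Each constraint has at most $k+1$ nonzero coefficients, all $\pm1$, and a constant term of absolute value at most $(k+1)w_1$. By Cramer's rule, the threshold $\theta'$ at a vertex satisfies
$$\theta'\le(a+1)(k+1)^{a+1}w_1 .$$

The vertex defines an MLTF that agrees with $h$ on short examples, so it represents $h$. The $r$ heaviest majority variables form a negative example of $h$, so $\theta'>rw_1/2$. Therefore $(a+1)(k+1)^{a+1}>r/2$, and $a=\Omega(\log N)$ for fixed $k$. ∎
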